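\documentclass[10pt,twoside]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks[4]
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mo}{M_n^{\mathrm{obs}}}
\newcommand{\Mm}{M_n^{\mathrm{mis}}}

\begin{document}
\baselineskip 15pt
\title{\bf\Large Gaussian maxima under conditional random replacing\\ beyond Berman's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:}\ \ Let the entries of a Gaussian vector be missing independently of each other and of the vector. Replace the missing entries independently, each by a draw from its own conditional law given the observed ones. We prove that under an anti-clustering condition alone, with no stationarity and no decay of correlations, this reproduces the conditional law of the largest values and of their locations, up to an explicit error. For every stationary Gaussian sequence whose spectral measure has an almost everywhere positive density and an arbitrary singular part, and for a fixed missing rate, we deduce that the missing maximum is conditionally Gumbel in the limit, about a centering computed from the observed values and the covariance. With this centering, the joint limit laws of Mladenovi\'c--Piterbarg and Li--Tan hold without mixing or ergodicity. In the same class we determine exactly when replacing by an independent copy preserves the asymptotic law of the maximum.

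{\bf Key Words:}\ \ extreme value theory; random replacing; random missing; Gaussian sequences; strong dependence

{\bf AMS Classification:}\ \ Primary 60G70; secondary 60G15, 60G10
\end{quote}

\section{Introduction}

When some terms of a record are lost, its largest value may be one of them. One then wants to know what the remaining terms say about this value, and how to fill the gaps so that the extremes of the completed record can be trusted.

Let $\{X_n,n\ge1\}$ be a stationary sequence and let $\be=\{\varepsilon_n,n\ge1\}$ be an independent $0$--$1$ sequence, where $\varepsilon_i=1$ means that $X_i$ is observed. Put $S_n=\sum_{i\le n}\varepsilon_i$ and suppose that $S_n/n\to\lambda$ in probability. Write $M_n(X)$ for the maximum of $X_1,\dots,X_n$, and $\Mo(X)$ and $\Mm(X)$ for the maxima over the observed and the missing indices. Suppose that the marginal law is attracted to an extreme value law $G$ at the levels $u_n(x)=a_n^{-1}x+b_n$. Under a long-range condition $D(u_n,v_n)$ and an anti-clustering condition $D'(u_n)$, one has for $x<y$
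\begin{equation}\label{MP}
\lim_{n\to\infty}P\big[\Mo(X)\le u_n(x),\,M_n(X)\le u_n(y)\big]=E\big[G^{\lambda}(x)G^{1-\lambda}(y)\big].
\end{equation}
This is due to Mladenovi\'c and Piterbarg (2006) for constant $\lambda$ and to Krajka (2011) for random $\lambda$.

Random replacing, studied by Hall and H\"usler (2006) and Robert (2010), fills the gaps from an independent copy $\widehat X$ of $X$:
\begin{equation}\label{RR}
X_i(\be)=\varepsilon_iX_i+(1-\varepsilon_i)\widehat X_i .
\end{equation}
Under the same two conditions, Li and Tan (2023) obtained
\begin{equation}\label{LT}
\lim_{n\to\infty}P\big[M_n(X(\be))\le u_n(x),\,M_n(X)\le u_n(y)\big]=G(\min\{x,y\})\,EG^{1-\lambda}(\max\{x,y\}).
\end{equation}
In particular, (\ref{RR}) then leaves the limit law of the maximum unchanged.

For a Gaussian sequence with correlations $r_n$, the two conditions follow from the condition $r_n\log n\to0$ of Berman (1964). Beyond it, the limit law of the maximum depends on the behaviour of $r_n$; see Mittal and Ylvisaker (1975) and Li and Muirhead (2026). Accordingly, the versions of (\ref{MP}) for strongly dependent sequences prescribe the asymptotics of $r_n\log n$; see Cao and Peng (2011), Hashorva et al.\ (2013) and Fang and Tan (2023). For complete samples, McCormick (1980) restored the Gumbel limit by a random normalization, provided that $n^{-1}\log n\sum_{k\le n}|r_k-r_n|\to0$. Arrays with correlations of constant order have been treated in specific models, for example by Heiny et al.\ (2026).

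This paper shows that, for Gaussian data with independent missing, the long-range condition can be removed. Let $\cO_n=\sigma(\varepsilon_i,\varepsilon_iX_i:i\le n)$, $m_i=E[X_i|\cO_n]$ and $\sigma_i^2=\Var(X_i|\cO_n)$. Define the \emph{conditional random replacing} of $X$ by
\begin{equation}\label{CR}
X_i^*=\varepsilon_iX_i+(1-\varepsilon_i)(m_i+\sigma_i\xi_i),\qquad 1\le i\le n,
\end{equation}
where the $\xi_i$ are independent standard normal variables, independent of $\cO_n$. This is stochastic regression imputation (Little and Rubin (2002)) with all dependence between the missing values ignored. We prove that it nevertheless gives the correct conditional law of the extremes of any Gaussian vector that satisfies an anti-clustering condition. We then show that (\ref{MP}) and (\ref{LT}), with $X^*$ in place of $X(\be)$ and an $\cO_n$-measurable centering, hold for every nondeterministic stationary Gaussian sequence. In this class we also find a necessary and sufficient condition for (\ref{LT}) in its original form.

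The reason is that the observation itself removes the long-range dependence. Whatever the correlation matrix of $X$, the conditional covariance matrix given a random positive fraction of the entries has operator norm $O(\log n)$. Bounds of this kind are known for the Nystr\"om method (Gittens (2011), Bach (2013)), and they are related to the pinning lemma of Montanari (2008). We combine such a bound with the regression coupling of Holst and Janson (1990) and with dependence neighbourhoods as in Arratia et al.\ (1989). That independent perturbations produce Poisson statistics at the top of a configuration is an idea used by Ruzmaikina and Aizenman (2005).

Section 2 states the general theorem and its applications. Section 3 contains the proofs.

\section{Main results}

Throughout, $\be$ is independent of $X$. We write $M_n^{(k)}(X)$ for the $k$-th largest of $X_1,\dots,X_n$. We need one definition for the missing pattern and one for the vector.

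\textbf{Definition 2.1}. Let $\lambda_0\in(0,1]$. The pattern $\be$ satisfies Condition $R(\lambda_0)$ if
$P[\varepsilon_i=1\,|\,\varepsilon_1,\dots,\varepsilon_{i-1}]\ge\lambda_0$ a.s.\ for all $i\le n$.

Independent missing satisfies this condition, and so does Markov missing with positive initial and transition probabilities.

\textbf{Definition 2.2}. A matching is a nonempty family of disjoint pairs in $\{1,\dots,n\}$. Put
$$\tau(X)=\max_{\mathcal M}\,E\max_{\{i,j\}\in\mathcal M}\min\{X_i,X_j\},\qquad g_k(X)=EM_n^{(k)}(X)-\tau(X),$$
where $\mathcal M$ runs over all matchings. We call $g_k(X)$ the matching gap.

A large gap means that, however the indices are paired in advance, two partners are unlikely to be both near the top. It takes the place of $D'(u_n)$.

By a \emph{version} of $X^*$ we mean a random vector, on an extension of the probability space, whose conditional law given $\cO_n$ is $\bigotimes_iN(m_i,\sigma_i^2)$. All versions have the same joint law with the observed data. Thus a version that is close to $X$ shows that the two conditional laws are close.

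\textbf{Theorem 2.1}. {\sl There is an absolute constant $C$ with the following property. Let $n\ge2$ and $1\le k\le n$, and suppose that:

(a) $X=(X_1,\dots,X_n)$ is a Gaussian vector, with arbitrary means and covariances, such that $\Var X_i\le1$;

(b) $\be$ satisfies Condition $R(\lambda_0)$;

(c) $g_k(X)\ge C\sqrt{\log L}$ for some integer $L\ge\max\{k,\lambda_0^{-1},\log n\}$.

Then there is a version of $X^*$ such that, with probability at least $1-C/L$,
\begin{equation}\label{T1}
|X_i-X_i^*|\le L^{-1}\quad\mbox{for every $i$ with }X_i\ge M_n^{(k)}(X)\mbox{ or }X_i^*\ge M_n^{(k)}(X^*).
\end{equation}}

For fixed $k$ and $\lambda_0$, a gap of order $\sqrt{\log\log n}$ is enough. In the following three classes the gap has order $\sqrt{\log n}$, so the error is polynomially small.

\textbf{Theorem 2.2}. {\sl Let $X=(X_1,\dots,X_n)$ be a centered Gaussian vector with unit variances and correlations $r_{ij}$. Suppose that one of the following holds:

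(a) $X$ is the initial segment of a fixed stationary sequence whose correlations tend to zero, or whose spectral measure is not purely singular;

(b) the smallest eigenvalue of $(r_{ij})$ is at least $\delta^2$, where $\delta>0$;

(c) $-\rho'\le r_{ij}\le\rho$ for all $i\ne j$, where $\rho,\rho'\ge0$ and $2\rho+\rho'<1$.

Then there are $c>0$ and $n_0$, depending only on the sequence, on $\delta$, or on $(\rho,\rho')$ respectively, with the following property. If $n\ge n_0$ and $\be$ satisfies $R(n^{-c})$, then for some version of $X^*$, with probability at least $1-n^{-c}$, the $\lfloor n^c\rfloor$ largest entries of $X$ and of $X^*$ occur at the same indices, in the same order, and differ by at most $n^{-c}$.}

\textbf{Remark 2.1}. (i). Case (b) covers any such Gaussian vector that contains independent measurement noise of fixed variance. Case (c) covers all correlation matrices with $|r_{ij}|\le\rho<1/3$, and all those with $0\le r_{ij}\le\rho<1/2$.\\
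(ii). Some anti-clustering condition is needed. Let $X_{2i-1}=X_{2i}$, with independent standard normal values for different $i$, and observe each index independently with probability $\lambda\in(0,1)$. Then $g_1(X)=0$. The scheme (\ref{CR}) multiplies the number of independent values by about $1+(1-\lambda)^2$, which shifts the Gumbel limit.\\
(iii). Condition $R(\lambda_0)$ cannot be weakened to $S_n/n\to\lambda>0$. Let $X_i=(Z_i+U_{i\bmod2})/\sqrt2$, with independent standard normal $Z_i,U_0,U_1$, and observe the even indices. Then $M_n(X)\sim\sqrt{\log n}$, while $M_n(X^*)\sim\sqrt{2\log n}$.

We now turn to limit laws. Let $G(x)=\exp(-e^{-x})$ and let $\overline\Phi$ be the standard normal tail. Define the $\cO_n$-measurable centering $B_n$ by
\begin{equation}\label{Bn}
\frac1{n-S_n}\sum_{i\le n:\,\varepsilon_i=0}\overline\Phi\Big(\frac{B_n-m_i}{\sigma_i}\Big)=\frac1n ,
\end{equation}
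with $B_n=0$ if $S_n=n$. Under condition (a) below, all finite covariance matrices are nonsingular. Hence $\sigma_i>0$ at the missing indices, and (\ref{Bn}) has a unique solution for $n\ge2$.

\textbf{Theorem 2.3}. {\sl Suppose that:

(a) $\{X_n\}$ is a standard stationary Gaussian sequence, and the density $f$ of the absolutely continuous part of its spectral measure is positive almost everywhere;

(b) given a random variable $\lambda$ with $0<\lambda<1$ a.s., the $\varepsilon_i$ are independent Bernoulli variables with mean $\lambda$.

Take the $\xi_i$ in (\ref{CR}) independent of $(X,\be)$. Then there are constants $a_n\asymp\sqrt{\log n}$, depending only on the covariance function, such that with $U_n(x)=a_n^{-1}x+B_n$,
\begin{equation}\label{T3a}
\sup_x\Big|P\big[\Mm(X)\le U_n(x)\,\big|\,\cO_n\big]-G^{1-\lambda}(x)\Big|\stackrel{P}{\longrightarrow}0,
\end{equation}
and the same holds for $\Mm(X^*)$. Moreover, for $x\le y$,
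\begin{equation}\label{T3b}
\lim_{n\to\infty}P\big[\Mo(X)\le U_n(x),\,M_n(X)\le U_n(y)\big]=E\big[G^{\lambda}(x)G^{1-\lambda}(y)\big],
\end{equation}
and for all $x,y\in\mathbb R$,
\begin{equation}\label{T3c}
\lim_{n\to\infty}P\big[M_n(X^*)\le U_n(x),\,M_n(X)\le U_n(y)\big]=G(\min\{x,y\})\,EG^{1-\lambda}(\max\{x,y\}).
\end{equation}
If $r_n\to0$, at any rate, one can take $a_n=(2\log n)^{1/2}$.}

\textbf{Remark 2.2}. Condition (a) holds for every nondeterministic sequence, since then $\int\log f>-\infty$. The singular part of the spectral measure is arbitrary, so the sequence need not be mixing or even ergodic. The limit in (\ref{T3a}) says that, for predicting the missing maximum, the observed data matter asymptotically only through $B_n$ and $S_n/n$.

\textbf{Corollary 2.1}. {\sl Under the conditions of Theorem 2.3, let $\Delta_n$ be the difference between the two largest observed values. Then for $t\ge0$,
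\begin{align}
\lim_{n\to\infty}P\big[a_n(M_n(X)-\Mo(X))\le t\big]&=E\,\frac{\lambda}{\lambda+(1-\lambda)e^{-t}},\label{C1}\\
\lim_{n\to\infty}P\big[M_n(X)\le\Mo(X)+t\Delta_n\big]&=E\int_0^1\Big(1+\frac{1-\lambda}{\lambda}\,s^{1+t}\Big)^{-2}ds .\label{C2}
\end{align}}

Formula (\ref{C2}) gives an asymptotically exact prediction interval for the complete maximum that uses no knowledge of the covariance. The last theorem returns to the original scheme (\ref{RR}).

\textbf{Theorem 2.4}. {\sl Under the conditions of Theorem 2.3, and with its constants $a_n$, the following are equivalent:

(i) $\sup_u\big|P[M_n(X(\be))\le u]-P[M_n(X)\le u]\big|\to0$;

(ii) $a_n(B_n-b_n)\to0$ in probability for some constants $b_n$;

(iii) $a_n(M_n(X)-b_n)$ converges in law to $G$ for some constants $b_n$;

(iv) (\ref{LT}) holds for all $x,y\in\mathbb R$, with $u_n(x)=a_n^{-1}x+b_n$, for some constants $b_n$.}

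\section{Proofs}

We write $\ell=\sqrt{\log n}$, $M=M_n(X)$, $M^{(k)}=M_n^{(k)}(X)$ and $\mu=EM$. Let $K=(K_{ij})$ be the conditional covariance matrix of $X$ given $\cO_n$. It depends on $\be$ only, and $K_{ii}=\sigma_i^2$. We use three standard facts. For the first two see Boucheron et al.\ (2013).

(F1) Let $X$ be Gaussian with variances at most $1$, and let $F$ be $1$-Lipschitz for the maximum norm. Then $Ee^{t(F(X)-EF(X))}\le e^{t^2/2}$. Hence $\Var F(X)\le1$, each tail of $F(X)-EF(X)$ at $s>0$ is at most $e^{-s^2/2}$, and $E\max_{j\le q}F_j(X)\le\max_jEF_j(X)+\sqrt{2\log q}$ for $q$ such functions.

(F2) (Sudakov--Fernique.) If $X,X'$ are centered Gaussian vectors and $E(X_i-X_j)^2\ge E(X_i'-X_j')^2$ for all $i,j$, then $E\max_iX_i\ge E\max_iX_i'$.

(F3) If $(W,X)$ is centered Gaussian and $w=(\Cov(W,X_j))_j$, then
$$E[e^{tW};X\in A]=e^{t^2\Var W/2}\,P[X+tw\in A].$$
If $A$ is convex, the last probability is log-concave in $t$ (Pr\'ekopa (1973)).

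The first two lemmas prepare Theorem 2.1, the next two Theorem 2.2, and the last two Theorem 2.3.

\textbf{Lemma 3.1}. {\sl Under conditions (a) and (b) of Theorem 2.1, $P[\|K\|>2t/\lambda_0]\le ne^{-t}$ for $t>0$, where $\|\cdot\|$ is the operator norm. Moreover, $\sum_jK_{ij}^2\le\|K\|$ for every $i$.}

\textbf{Proof}: Choose $v_i\in\mathbb R^n$ with $\langle v_i,v_j\rangle=\Cov(X_i,X_j)$. Let $H$ be the orthogonal complement of $\{v_i:\varepsilon_i=1\}$. Then $K$ is the Gram matrix of the projections of the $v_i$ onto $H$, so
$$\|K\|=\max\Big\{\sum_i\langle v_i,x\rangle^2:\ x\in H,\ |x|\le1\Big\}.$$
Put $Q_i=(\lambda_0/2-\varepsilon_i)v_iv_i^\top$ and $Q=\sum_iQ_i$. Let $E_i$ denote expectation given $\varepsilon_1,\dots,\varepsilon_{i-1}$. For $s=|v_i|^2\le1$ we have
$$E_ie^{-s\varepsilon_i}\le1-\lambda_0(1-e^{-s})\le e^{-\lambda_0s/2},$$
so $\log E_ie^{Q_i}$ is negative semidefinite. Lieb's concavity theorem gives $E\tr e^{A+A'}\le\tr\exp(A+\log Ee^{A'})$ for a fixed symmetric $A$ and a random symmetric $A'$; see Tropp (2012). Applying this for $i=n,\dots,1$ yields $E\tr e^Q\le n$. Thus the largest eigenvalue of $Q$ exceeds $t$ with probability at most $ne^{-t}$. For $x\in H$ we have $x^\top Qx=(\lambda_0/2)\sum_i\langle v_i,x\rangle^2$, which proves the first claim. The second follows from $(K^2)_{ii}\le\|K\|K_{ii}$. \hfill$\Box$

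\textbf{Lemma 3.2}. {\sl Let $L\ge\log n$ be an integer larger than a suitable absolute constant. Let $V=(V_i)_{i\in I}$, $I\subset\{1,\dots,n\}$, be Gaussian with means $m_i$, covariances $K_{ij}$ and standard deviations $\sigma_i\in(L^{-3},1]$. Write $i\sim j$ if $i\ne j$ and $|K_{ij}|>L^{-12}$, and suppose that this graph has degrees at most $D=L^{27}$. Fix $u\in\mathbb R$, put $p_i=P[V_i>u]$, and suppose that
\begin{equation}\label{hyp}
\sum_ip_i\le2L,\qquad P\Big[\max_{i\sim j}\min\{V_i,V_j\}>u\Big]\le L^{-100},\qquad \min\{p_i,p_j\}\le L^{-30}\ \mbox{ if }i\sim j .
\end{equation}
Let $\psi(x)=\lceil L(x-u)_+\rceil$. Then the law of $(\psi(V_i))_{i\in I}$ is within total variation distance $20/L$ of the product of its marginals.}

\textbf{Proof}: Let $\zeta_i=(V_i-m_i)/\sigma_i$, let $\zeta$ be an independent standard normal variable, and put
$$V_j^{(i)}=V_j+(\zeta-\zeta_i)K_{ij}/\sigma_i,\qquad e_{ij}=P\big[V_i>u,\ \psi(V_j)\ne\psi(V_j^{(i)})\big].$$
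The vector $V^{(i)}$ has the law of $V$ and is independent of $V_i$. Let $\nu_i$ be the difference between the laws of $(\psi(V_i),(\psi(V_j))_{j<i})$ and $(\psi(V_i),(\psi(V_j^{(i)}))_{j<i})$. Separating the coordinates one at a time bounds the distance in question by $\frac12\sum_i\|\nu_i\|_1$.

The part of $\nu_i$ where the first coordinate is positive has norm at most $2\sum_{j<i}e_{ij}$. The second marginal of $\nu_i$ vanishes, so the part where the first coordinate is zero has no larger norm. The distance is therefore at most $2\sum_{i\ne j}e_{ij}$. All sums below are over ordered pairs.

Let $i\ne j$ be non-adjacent. If $|\zeta_i|,|\zeta|\le L$, then $|V_j-V_j^{(i)}|\le\eta:=2L^{-8}$. In that case the two values of $\psi$ can differ only if $V_j^{(i)}$ lies in the set $A$ of points within distance $\eta$ of $\{u,u+1/L,u+2/L,\dots\}$. The translates $A+3l\eta$, $1\le l\le L^3$, are disjoint subsets of $(u,\infty)$. Each shift is at most $6L^{-2}\sigma_j$, so it changes the density of $V_j$ by a factor of at most $2$ on $\{x:|x-m_j|\le L\sigma_j\}$. Hence $P[V_j\in A]\le2L^{-3}p_j+e^{-L^2/2}$, and by independence
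$$e_{ij}\le2L^{-3}p_ip_j+3e^{-L^2/2}.$$
Since $n\le e^L$, the sum over non-adjacent pairs is at most $9/L$.

For $i\sim j$ we use $e_{ij}\le P[V_i>u,V_j>u]+p_ip_j$. By (\ref{hyp}),
$$\sum_{i\sim j}p_ip_j\le L^{-30}\sum_{i\sim j}(p_i+p_j)\le4L^{-2}.$$
Let $N=\#\{i:V_i>u\}$. For non-adjacent pairs, $P[V_i>u,V_j>u]\le p_ip_j+e_{ij}$. Therefore $EN^2\le2L(D+1)+4L^2+1\le L^{30}$. By the Cauchy--Schwarz inequality and (\ref{hyp}),
$$\sum_{i\sim j}P[V_i>u,V_j>u]\le D\,E\Big[N;\ \max_{i\sim j}\min\{V_i,V_j\}>u\Big]\le L^{27+15-50}.$$
Adding the three bounds proves the lemma. \hfill$\Box$

The first part of the next lemma uses a conditioning familiar from Gaussian anti-concentration (Chernozhukov et al.\ (2015)). The second uses the perturbation behind the multiple peaks theorems of Chatterjee (2014) and Ding et al.\ (2015).

\textbf{Lemma 3.3}. {\sl Let $X$ be centered Gaussian with unit variances, and let $1\le k<n$.

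(i) If $r_{ij}\le\rho<1$ for $i\ne j$, then for $h\ge0$ and $h'=h/(1-\rho)$,
$$E\,\#\{i:X_i\ge M^{(k)}-h\}\le k\exp(2\ell h'+h'^2/2)+1/n .$$

(ii) If $0<s\le1$ and $s^2\mu>9+3\sqrt{2\log(2k)}$, then $EM^{(k)}>(1-s)\mu$.}

\textbf{Proof}: (i) Let $V_i$ be the $k$-th largest of the numbers $(X_j-r_{ij}X_i)/(1-r_{ij})$, $j\ne i$. It is independent of $X_i$. We have $\{X_i\ge V_i\}=\{X_i\ge M^{(k)}\}$, and the probabilities of these events add up to $k$. Also $\{X_i\ge M^{(k)}-h\}\subset\{X_i\ge V_i-h'\}$. Comparing the normal density at $x$ and at $x+h'$, for $x\le2\ell$, gives
$$P[X_i\ge V_i-h']\le\exp(2\ell h'+h'^2/2)P[X_i\ge V_i]+n^{-2}.$$
Sum over $i$.

(ii) Let $X'$ be an independent copy of $X$, with maximum $M'$. Let $J$ be a set of $k$ indices at which $X$ is largest, chosen as a function of $X$. Then
$$\max_i(X_i+sX_i')\le\max\Big\{M+s\max_{i\in J}|X_i'|,\ M^{(k)}+sM'\Big\}.$$
The left side has mean $\sqrt{1+s^2}\,\mu\ge\mu+s^2\mu/3$. If $EM^{(k)}\le(1-s)\mu$, then by (F1) the right side has mean at most $\mu+3+\sqrt{2\log(2k)}$. This contradicts the assumption. \hfill$\Box$

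In cases (a) and (b) of Theorem 2.2 we may write
\begin{equation}\label{dec}
X=Y+\delta Z,\qquad 0<\delta\le1 .
\end{equation}
Here $Y$ and $Z$ are independent and centered Gaussian, the pair is independent of $\be$, and $Z$ is a standard stationary sequence whose correlations $\tilde r_j$ tend to zero. In case (b), $Z$ has independent terms. In case (a) we take $Z=X$ if $r_n\to0$. Otherwise $\delta Z$ and $Y$ are the stationary sequences given by the absolutely continuous and the singular parts of the spectral measure.

Since $\tilde r_j\to0$, we have $\tilde\rho:=\sup_{j\ge1}|\tilde r_j|<1$. Hence $r_{ij}\le1-\delta^2(1-\tilde\rho)$ for $i\ne j$, and Lemma 3.3(i) applies in all three cases.

\textbf{Lemma 3.4}. {\sl In each case of Theorem 2.2 there is $c_1\in(0,1)$ such that, for large $n$,
$$c_1\ell\le\mu\le\sqrt2\,\ell\qquad\mbox{and}\qquad\tau(X)\le\mu-c_1\ell .$$
In cases (a) and (b), also $E\max_{i\le n}Y_i\le\mu-c_1\ell$. For a stationary sequence with $r_n\to0$, $\mu\sim\sqrt2\,\ell$.}

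\textbf{Proof}: The bounds on $\mu$ follow from (F1) and (F2). Fix a matching $\mathcal M$ and put $T=\max_{\{i,j\}\in\mathcal M}\min\{X_i,X_j\}$.

\emph{Cases (a) and (b).} Let $F(s)=E\max_{i\le n}(Y_i+s\zeta_i)$, where the $\zeta_i$ are new independent standard normal variables. Put $s_1=\delta\sqrt{(1+\tilde\rho)/2}$ and fix $s_2\in(s_1,\delta)$. Choose $q$ such that $\delta^2(1-\tilde r_j)\ge s_2^2$ for $j\ge q$. Applying (F2) on each residue class modulo $q$, and then (F1), we get
\begin{equation}\label{low}
\mu\ge F(s_2)-\sqrt{2\log q}.
\end{equation}
When $Y=0$ we may take $s_2$ arbitrarily close to $1$, which gives $\mu\sim\sqrt2\,\ell$.

Next condition on $Y$. For $e=\{i,j\}\in\mathcal M$ put $y_e=\max\{Y_i,Y_j\}$. Then $\min\{X_i,X_j\}\le y_e+\delta(Z_i+Z_j)/2$, and the last term has variance at most $s_1^2$. Let $v$ be the median of $\max_e(y_e+s_1\zeta_e)$, with independent standard normal $\zeta_e$. Then $v\ge\max_ey_e$ and $\sum_eP[y_e+s_1\zeta_e>v]\le\log2$. By the union bound, $P[T>v|Y]\le\log2$, and Chebyshev's inequality gives $E[T|Y]\le v+2$. A median differs from the mean by at most one standard deviation, and the $y_e$ are values of $Y$ at distinct indices. Hence
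\begin{equation}\label{up}
ET\le F(s_1)+3 .
\end{equation}
Finally, $d_{ij}=E(Y_i-Y_j)^2$ satisfies $d_{ij}+2s_1^2\le4$. Thus $d_{ij}+2s_2^2\ge\theta^2(d_{ij}+2s_1^2)$ with $\theta^2=1+(s_2^2-s_1^2)/2>1$, and (F2) gives $F(s_2)\ge\theta F(s_1)$. By Jensen's inequality, $F(s_1)\ge s_1E\max_i\zeta_i$ and $F(s_1)\ge E\max_iY_i$. Together with (\ref{low}) and (\ref{up}), this proves the claims.

\emph{Case (c).} Put $\kappa=(1-2\rho-\rho')/2$. For $i\ne j$ let $W_{ij}=(1-\kappa)X_i-X_j$. For every $l\ne i$,
$$\Cov(W_{ij},X_i-X_l)=1-r_{il}-r_{ij}+r_{jl}-\kappa(1-r_{il})\ge0 .$$
So $P[X_i\ge M-h\,|\,W_{ij}]$ is nondecreasing in $W_{ij}$. Since $\Var W_{ij}\le4$, it follows that
$$P[X_i\ge M-h,\ W_{ij}\le-\kappa\mu/2]\le e^{-\kappa^2\mu^2/32}P[X_i\ge M-h].$$
If $T\ge M-h\ge\mu/2$, then some matched pair has $X_j\ge X_i\ge M-h$, and for this pair $W_{ij}\le-\kappa\mu/2$. Therefore
$$P[T\ge M-h]\le P[M-h<\mu/2]+e^{-\kappa^2\mu^2/32}\,E\,\#\{i:X_i\ge M-h\}.$$
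Let $h$ be a small constant multiple of $\ell$. By (F1) and Lemma 3.3(i), the right side tends to zero, uniformly in $\mathcal M$. As $T\le M$, we get $E(M-T)\ge h/2$ for large $n$. \hfill$\Box$

In the next two lemmas the conditions of Theorem 2.3 hold with a constant $\lambda$. We extend the stationary sequences to $\mathbb Z$. The spectral measure lives on $[0,1)$, and $|\cdot|$ also denotes Lebesgue measure.

\textbf{Lemma 3.5}. {\sl For all $i\le n$ and $s>0$, $P[\varepsilon_i=0,\ \sigma_i^2\le s]\le4\,|\{f\le4s\}|$.}

\textbf{Proof}: Call this probability $q$. Take a sample of length $N>n$, with conditional means $m_j'$ and conditional covariance matrix $K'$. Let $J=\{j\le N:\varepsilon_j=0,\ K'_{jj}\le s\}$. Additional observations reduce conditional variances, so stationarity gives $E\#J\ge(N-n+1)q$.

The restriction of $K'$ to $J$ has at least $\#J/2$ eigenvalues not exceeding $2s$. For $x$ in the span of the corresponding eigenvectors, write $\sum_{j\in J}x_j(X_j-m_j')=\sum_{j\le N}\tilde x_jX_j$. The map $x\mapsto\tilde x$ is linear, and $\tilde x=x$ on $J$. So the polynomials $p(t)=\sum_j\tilde x_je^{2\pi\mathrm ijt}$ form a real space of dimension at least $\#J/2$, on which $\int|p|^2f\le2s\int|p|^2$. Each $p$ of unit norm in this space satisfies $\int_{\{f\le4s\}}|p|^2\ge1/2$. For an orthonormal basis $(p_a)$, Bessel's inequality gives $\sum_a|p_a(t)|^2\le N$. Hence $\#J\le4N|\{f\le4s\}|$. Let $N\to\infty$. \hfill$\Box$

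\textbf{Lemma 3.6}. {\sl Let $h=\ell^{2/3}$ and $\mathcal T=\{i\le n:X_i\ge M-h\}$. There are constants $a_n\asymp\ell$, not depending on $\lambda$, such that
\begin{equation}\label{slope}
\max_{i\in\mathcal T}|X_i-m_i-\sigma_i^2a_n|=o_P(\ell).
\end{equation}
If $r_n\to0$, one can take $a_n=\sqrt2\,\ell$.}

\textbf{Proof}: We use (\ref{dec}) and first show that $Z$ is nearly constant on $\mathcal T$. Put
$$\mathcal E_i=\{X_i\ge X_j-2h\mbox{ for all }|j-i|\le n\},\qquad a_n=\delta^{-1}E[Z_0|\mathcal E_0].$$
By (F1) and stationarity, $\max_{-n<j\le2n}X_j-M=O_P(1)$. So, with probability tending to one, $\mathcal E_i$ holds for all $i\in\mathcal T$. By stationarity and Lemma 3.3(i), $nP[\mathcal E_0]\le E\#\{i\le n:X_i\ge M-2h\}\le n^{o(1)}$.

The event $\mathcal E_0$ is convex in $X$. By (F3), the function $\log E[e^{tZ_0}|\mathcal E_0]-t^2/2$ is concave, so it lies below its tangent $t\delta a_n$ at zero. Consequently, for every $\eta>0$,
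$$\sum_{i\le n}P\big[\mathcal E_i,\ |Z_i-\delta a_n|>\eta\ell\big]\le2nP[\mathcal E_0]\,n^{-\eta^2/2}\to0 .$$
Thus
\begin{equation}\label{Zc}
\max_{i\in\mathcal T}|Z_i-\delta a_n|=o_P(\ell).
\end{equation}
At the index $i$ of the maximum, Lemma 3.4 and (F1) give $\delta Z_i\ge M-\max_{j\le n}Y_j\ge c_1\ell/2$ and $Z_i\le2\ell$, with probability tending to one. Hence $a_n\asymp\ell$. If $r_n\to0$, then $Z=X$, and (\ref{Zc}) gives $a_n\sim\mu\sim\sqrt2\,\ell$.

It remains to show that $W_i=X_i-m_i-\sigma_i^2Z_i/\delta$ is $o_P(\ell)$ uniformly on $\mathcal T$. By Lemma 3.1 we may condition on a pattern $\be$ with $\|K\|\le4\lambda^{-1}\log n$; the estimates below are uniform over such patterns. Then $(W_i,X)$ is centered Gaussian, $\Var W_i\le b^2$ with $b=1+1/\delta$, and
$$w_{ij}:=\Cov(W_i,X_j)=K_{ij}-\sigma_i^2\tilde r_{i-j},\qquad w_{ii}=0,\qquad|w_{ij}|\le b .$$
Put $\gamma=c_1/3$ and fix $\eta\in(0,\gamma/b)$. Join $i\ne j$ if $|K_{ij}|>\eta$ or $|\tilde r_{i-j}|>\eta$. This graph has degrees $O(\log n)$, so it is a union of $O(\log n)$ matchings. By Lemma 3.4 and (F1), with probability tending to one, $\min\{X_i,X_j\}\le\mu-2\gamma\ell$ on every edge and $M-h\ge\mu-\gamma\ell$. In that case, for every $i\in\mathcal T$, the vector $X$ belongs to
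$$A_i=\{x:\ x_j\le x_i+h\mbox{ for all }j,\ \ x_j\le x_i-\gamma\ell\mbox{ for all neighbours }j\mbox{ of }i\}.$$
Let $t=\eta\ell$ and $w_i=(w_{ij})_j$. Adding $\pm tw_i$ to $X$ fixes the $i$-th coordinate. It moves the neighbours of $i$ by at most $\gamma\ell$ and the other coordinates by at most $2\eta^2\ell$. So $X\pm tw_i\in A_i$ implies $X_i\ge M-h-2\eta^2\ell$. By (F3) and Lemma 3.3(i), for large $n$,
$$\sum_iP[X\in A_i,\ |W_i|>x]\le2e^{-tx+t^2b^2/2}\,E\,\#\{i:X_i\ge M-h-2\eta^2\ell\}\le\exp(-\eta\ell x+C'\eta^2\ell^2),$$
where $C'$ does not depend on $\eta$. For $x=2C'\eta\ell$ this tends to zero. Since $\eta$ is arbitrary, (\ref{slope}) follows from (\ref{Zc}). \hfill$\Box$

\textbf{The proof of Theorem 2.1}. We may assume that $L$ exceeds any given absolute constant, since the assertion is void for $L\le C$. Write $\tau=\tau(X)$ and $g=g_k(X)$. The proof has three steps.

In the first step we discard a small set of observations. By Lemma 3.1 with $t=2L$, we have $\|K\|\le4L^2$ except with probability $e^{-L}$. Fix such a pattern $\be$. The graph in which $i\sim j$ when $i\ne j$ and $|K_{ij}|>L^{-12}$ has degrees at most $4L^{26}\le D=L^{27}$. It is therefore a union of at most $2D$ matchings, and these do not depend on $X$. Put $T=\max_{i\sim j}\min\{X_i,X_j\}$, with $T=-\infty$ if there is no edge. By (F1) and (c), if $C$ is large enough,
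$$P[T>\tau+g/4\,|\,\be]\le2De^{-g^2/32}\le L^{-101}.$$
By Markov's inequality, outside an $\cO_n$-measurable event of probability at most $2/L$, we have $\|K\|\le4L^2$ and
\begin{equation}\label{good}
P[T>\tau+g/4\,|\,\cO_n]\le L^{-100}.
\end{equation}
On the exceptional event, take any version of $X^*$. Otherwise, work conditionally on $\cO_n$.

In the second step we construct the coupling. Let $I=\{i:\sigma_i>L^{-3}\}$. Let $u$ be the smallest number with $u\ge\tau+g/2$ and $\sum_{i\in I}p_i\le2L$, where $p_i=P[X_i>u|\cO_n]$. If $i\sim j$, then $\min\{m_i,m_j\}\le\tau+g/4+1$. Indeed, otherwise the probability in (\ref{good}) would be at least $1-2\overline\Phi(1)>1/2$. Hence
$$\min\{p_i,p_j\}\le e^{-(g/4-1)^2/2}\le L^{-30},$$
and Lemma 3.2 applies to $(X_i)_{i\in I}$.

Couple $(\psi(X_i))_{i\in I}$ maximally with a vector having independent coordinates and the same marginals. Given this vector, draw the $X_i^*$, $i\in I$, independently from $N(m_i,\sigma_i^2)$ conditioned on the prescribed value of $\psi$. Draw the remaining $X_i^*$ independently from $N(m_i,\sigma_i^2)$. This defines a version of $X^*$. With conditional probability at least $1-21/L$,
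$$\psi(X_i)=\psi(X_i^*)\ \mbox{ for all }i\in I,\qquad|X_i-X_i^*|\le2L\cdot L^{-3}\ \mbox{ for all }i\notin I .$$
On this event, $|X_i-X_i^*|\le1/L$ whenever $\max\{X_i,X_i^*\}>u$.

In the last step we check that both vectors have at least $k$ entries above $u$, which gives (\ref{T1}). Suppose that $u>\tau+g/2$. Then $\sum_{i\in I}p_i=2L$. By Chebyshev's inequality, at least $L\ge k$ indices $i\in I$ have $X_i^*>u$, except with conditional probability $2/L$. At these indices $X_i>u$ too. Suppose instead that $u=\tau+g/2$. Then it is enough that $M^{(k)}>\tau+g/2+1$. By (F1), this fails with unconditional probability at most $e^{-(g/2-1)^2/2}\le1/L$. The total probability of failure is at most $26/L$. \hfill$\Box$

\textbf{The proof of Theorem 2.2}. Let $k=\lfloor n^c\rfloor$ and $L=\lceil n^{4c}\rceil$, with $c>0$ small. Lemma 3.4 and Lemma 3.3(ii) with $s=c_1/3$ give $g_k(X)\ge c_1\ell/2\ge C\sqrt{\log L}$ for large $n$. So Theorem 2.1 applies. By Lemma 3.3(i) with $h=2/L$, for $j\le k$,
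$$P[M^{(j)}-M^{(j+1)}\le2/L]\le E\,\#\{i:X_i\ge M^{(j)}-2/L\}-j=O(j\ell/L+1/n).$$
The sum over $j\le k$ is $o(n^{-c})$. If all these spacings exceed $2/L$ and (\ref{T1}) holds, then the $k$ largest entries of $X$ and $X^*$ occur at the same indices and in the same order. \hfill$\Box$

\textbf{The proof of Theorem 2.3}. The conditional law of $X$ given $\cO_n$ does not depend on the law of $\be$. By conditioning on $\lambda$ and bounded convergence, we may therefore take $\lambda$ constant. Let $a_n$ be as in Lemma 3.6. Denote by $\Pi_\theta$ a Poisson process with intensity $\theta e^{-x}dx$. Convergence to $\Pi_\theta$ will mean convergence in law of the $k$ largest points, for every fixed $k$. Conditional convergence will mean that the conditional laws of these points converge in probability. The proof has four steps.

In the first step we describe the largest missing values. Choose $\eta_n\to0$ so slowly that $\eta_n^3a_n\to\infty$ and the maximum in (\ref{slope}) is at most $\eta_n^3a_n/2$ with probability tending to one. For a missing index $i$, call the pair $(i,x)$ \emph{regular} if
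$$\sigma_i\ge\eta_n\qquad\mbox{and}\qquad|x-m_i-\sigma_i^2a_n|\le\eta_n^3a_n .$$
Fix $k'$. By Lemma 3.3(ii) and (F1), $M-M^{(k')}=O_P(\sqrt\ell)$, so the indices of the $k'$ largest values lie in $\mathcal T$ with probability tending to one. These indices are independent of $\be$. By Lemma 3.5, the probability that one of them is missing and has $\sigma_i<\eta_n$ is at most $4k'|\{f\le4\eta_n^2\}|$, which tends to zero by (a).

For fixed $k$, the $k$ largest missing values are among the $k'$ largest values with a probability that tends to one as $k'\to\infty$, uniformly in $n\ge k'$. Now use the version of $X^*$ from Theorem 2.2. With probability tending to one, the $k$ largest values of $X^*$ at missing indices are within $n^{-c}$ of those of $X$, occur at the same indices, and give regular pairs $(i,X_i^*)$.

In the second step we identify the conditional intensity. Let $\varphi_i$ be the density of $N(m_i,\sigma_i^2)$, and put
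$$\Lambda(v)=\sum_{i\le n:\,\varepsilon_i=0}\int_v^\infty\varphi_i(x)\,dx .$$
For fixed $A>0$, define $v_A$ by $\Lambda(v_A)=A$; this is possible with probability tending to one. Let $\Lambda_A^{\rm irr}$ be the contribution of the irregular pairs $(i,x)$ to $\Lambda(v_A)$.

The probability that more than $k$ missing indices have $X_i^*>v_A$ is at most $A/k$. By the first step, the probability that some missing index has $X_i^*>v_A$ with $(i,X_i^*)$ irregular therefore tends to zero. By conditional independence, this probability given $\cO_n$ is at least $1-\exp(-\Lambda_A^{\rm irr})$. Hence $\Lambda_A^{\rm irr}\to0$ in probability.

For fixed $y\in\mathbb R$, uniformly over regular pairs,
$$\frac{\varphi_i(x+y/a_n)}{\varphi_i(x)}=\exp\Big(-\frac{y(x-m_i)}{a_n\sigma_i^2}-\frac{y^2}{2a_n^2\sigma_i^2}\Big)\to e^{-y}.$$
Integrating over the regular pairs with $x>v_A$ gives $\Lambda(v_A+y/a_n)\ge Ae^{-y}-o_P(1)$. It follows that $a_n(v_{A'}-v_A)\ge\log(A/A')-o_P(1)$ for all $A,A'>0$. Exchanging $A$ and $A'$ gives the opposite inequality. Since $B_n=v_{1-S_n/n}$ and $\Lambda$ is monotone, we obtain
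$$\Lambda(U_n(x))\stackrel{P}{\longrightarrow}(1-\lambda)e^{-x},\qquad x\in\mathbb R .$$
A regular pair has $(x-m_i)/\sigma_i\ge\eta_na_n/2$ for large $n$. So every single term of $\Lambda(v_A)$ is at most $\overline\Phi(\eta_na_n/2)+\Lambda_A^{\rm irr}=o_P(1)$.

By the Poisson limit theorem for independent variables, the points $a_n(X_i^*-B_n)$ with $\varepsilon_i=0$ converge to $\Pi_{1-\lambda}$ conditionally on $\cO_n$. By the coupling in the first step, so do the points $a_n(X_i-B_n)$ with $\varepsilon_i=0$. As $G$ is continuous, this proves (\ref{T3a}) for $X$ and for $X^*$.

In the third step we include the observed values. Introduce a second pattern $\be'$, independent of $(X,\be)$, with independent terms of mean $\lambda'$. Let $\cO_n'$ and $B_n'$ be its $\sigma$-field and centering. The second step holds for every fixed $\lambda'\in(0,1)$, with the same $a_n$. By a diagonal argument there are $\lambda'=\lambda_n'\to0$ such that the points $a_n(X_i-B_n')$ with $\varepsilon_i'=0$ converge to $\Pi_1$ conditionally on $\cO_n'$. The $k$ largest values of $X$ all have $\varepsilon_i'=0$ with probability $(1-\lambda_n')^k\to1$. So the whole family $a_n(X_i-B_n')$, $i\le n$, has the same conditional limit.

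The marks $\varepsilon_i$ are independent of $(X,\be')$. Thus, conditionally on $\cO_n'$, the subfamilies with $\varepsilon_i=1$ and with $\varepsilon_i=0$ converge to independent processes $\Pi_\lambda$ and $\Pi_{1-\lambda}$. In particular,
\begin{equation}\label{joint}
\sup_{x,y}\Big|P\big[a_n(\Mo(X)-B_n')\le x,\ a_n(\Mm(X)-B_n')\le y\,\big|\,\cO_n'\big]-G^\lambda(x)G^{1-\lambda}(y)\Big|\stackrel{P}{\longrightarrow}0 .
\end{equation}
Let $V_k$ be the $k$-th largest of the $X_i$ with $\varepsilon_i=0$. Both $a_n(V_k-B_n)$ and $a_n(V_k-B_n')$ converge in law to $-\log(\Gamma_k/(1-\lambda))$, where $\Gamma_k$ is a sum of $k$ independent standard exponential variables. Since $\Gamma_k/k\to1$ in probability as $k\to\infty$, we conclude that
\begin{equation}\label{BB}
a_n(B_n-B_n')\stackrel{P}{\longrightarrow}0 .
\end{equation}

In the last step we collect the limits. Relations (\ref{joint}) and (\ref{BB}) give (\ref{T3b}), and show that $P[\Mo(X)\le U_n(x)]\to G^\lambda(x)$. Now let the $\xi_i$ be independent of $(X,\be)$. Given $\cO_n$, the variable $\Mo(X)$ is fixed, while $\Mm(X^*)$ and $\Mm(X)$ are independent. By (\ref{T3a}), the probability in (\ref{T3c}) tends to
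$$G^\lambda(\min\{x,y\})\,G^{1-\lambda}(x)\,G^{1-\lambda}(y)=G(\min\{x,y\})\,G^{1-\lambda}(\max\{x,y\}).$$
This completes the proof. \hfill$\Box$

\textbf{The proof of Corollary 2.1}. Condition on $\lambda$ and put $q=(1-\lambda)/\lambda$. By the third step above, the two largest observed points converge to $-\log(\Gamma_1/\lambda)$ and $-\log(\Gamma_2/\lambda)$, where $\Gamma_1<\Gamma_2$ are the first arrival times of a unit Poisson process. The missing maximum converges to an independent variable with law $G^{1-\lambda}$. So the two limits are
$$E\exp(-qe^{-t}\Gamma_1)\qquad\mbox{and}\qquad E\exp\big(-q\Gamma_2(\Gamma_1/\Gamma_2)^{1+t}\big).$$
The ratio $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$ and independent of $\Gamma_2$. This gives (\ref{C1}) and (\ref{C2}). \hfill$\Box$

\textbf{The proof of Theorem 2.4}. Put $\mathcal L_n(t)=E\exp(-te^{a_nB_n'})$, which does not depend on $\lambda$. For $u,v\in\mathbb R$ write $s=e^{-a_nu}$ and $t=e^{-a_nv}$. First let $\lambda$ be constant. By (\ref{joint}), uniformly in $u$ and $v$,
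$$P[\Mo(X)\le u,\ \Mm(X)\le v]=\mathcal L_n(\lambda s+(1-\lambda)t)+o(1).$$

For fixed $k$ we have $\max_iP[X_i\ge M^{(k)}]\to0$, because $M^{(k)}\to\infty$ in probability. Hence the index sets of the $k$ largest values of $X$ and of $\widehat X$ are disjoint with probability tending to one. The restrictions of $\be$ to disjoint sets are independent. Each of the two sets contains both an observed and a missing index, except with probability $\lambda^k+(1-\lambda)^k$. Letting $k\to\infty$, we see that the joint law of $(\Mo(X),\Mm(X))$ and $\Mm(\widehat X)$ is within $o(1)$ of the product law in total variation.

Averaging over $\lambda$, we get, uniformly in $u$ and $v$,
\begin{equation}\label{lap}
P[M_n(X(\be))\le u,\ M_n(X)\le v]=E\Big[\mathcal L_n\big(\lambda\max\{s,t\}+(1-\lambda)t\big)\,\mathcal L_n\big((1-\lambda)s\big)\Big]+o(1).
\end{equation}
In particular, $P[M_n(X)\le v]=\mathcal L_n(t)+o(1)$.

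By (\ref{BB}) and the continuity theorem for Laplace transforms, (ii) is equivalent to $\mathcal L_n(te^{-a_nb_n})\to e^{-t}$ for all $t>0$. So (ii) and (iii) are equivalent, and (ii) implies (iv) by (\ref{lap}). Under (iv), both normalized maxima converge to the continuous law $G$, which gives (i).

Finally, assume (i). Choose $t_n$ with $\mathcal L_n(t_n)=e^{-1}$, and put $Q_n=\exp(-t_ne^{a_nB_n'})\in[0,1]$. By (i) and (\ref{lap}),
$$\int\Cov\big(Q_n^{\theta},Q_n^{1-\theta}\big)\,P[\lambda\in d\theta]\to0 .$$
For any subsequential limit $Q$ of $Q_n$ in law, the corresponding integral is zero. For $0<\theta<1$, both $Q^\theta$ and $Q^{1-\theta}$ are strictly increasing functions of $Q$, so their covariance is positive unless $Q$ is constant. Hence $Q=e^{-1}$ a.s. It follows that $a_n(B_n'-b_n)\to0$ in probability, with $b_n=-a_n^{-1}\log t_n$. By (\ref{BB}), (ii) holds. \hfill$\Box$

\end{document}
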